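# How many variables can an information criterion select in a high-dimensional multivariate linear model?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the normal multivariate linear model with unknown covariance matrix, the AIC can be consistent when the dimension $p$ grows with the sample size $n$. We ask how many true variables can be recovered by *any* criterion that adds a penalty to the negative twofold maximum log-likelihood. We assume that $p/n\to c_0\in[0,1)$ and $p/\log n\to\infty$, that the $k$ explanatory variables are well conditioned, and that the candidates are all subsets up to a size $o(n)$. The coefficient matrix has rank $o(p)$, which is automatic if $c_0>0$. Consider true models with at most $s$ variables, where $s\to\infty$ and $s=o(k)$, each variable having signal-to-noise ratio at least $\beta$, with $\beta$ bounded away from zero. A uniformly consistent criterion exists if
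$$\frac{n\log(1+s\beta)}{2s\{p\log k/(1-p/n)\}^{1/2}}$$
is asymptotically above one, and none exists if it is asymptotically below one. If the true size is known to be $s$, the same holds with $\log(k/s)$ in place of $\log k$. When $c_0>0$, $k\ge n^{\kappa}$ for some $\kappa>1/2$, and $\beta$ grows at most polynomially, both limits on $s$ have order $(n\log n)^{1/2}$. Beyond the second limit, for a rank-one coefficient matrix whose rows all have signal-to-noise ratio of order $\beta$, the most likely model of the correct size contains a vanishing fraction of the true variables. In particular, adding informative responses can destroy consistency.

**MSC 2010 subject classifications:** Primary 62J05; secondary 62E20.

**Keywords and phrases:** AIC, best subset selection, high-dimensional asymptotic framework, inconsistency of maximum likelihood, multivariate linear model, sharp threshold.

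## 1. Introduction

Consider an $n\times p$ matrix $\boldsymbol Y$ of responses and a nonrandom $n\times k$ matrix $\boldsymbol X$ of rank $k$, where $n-p-k-1>0$. A subset $j$ of $\omega=\{1,\dots,k\}$ has $k_j$ elements and picks out the columns $\boldsymbol X_j$. It defines the candidate model
$$\boldsymbol Y\sim N_{n\times p}(\boldsymbol X_j\boldsymbol\Theta_j,\boldsymbol\Sigma_j\otimes\boldsymbol I_n),\tag{1.1}$$
in which both parameter matrices are unknown. The data follow (1.1) with a subset $j_*$ of size $k_*$, columns $\boldsymbol X_*$, and parameters $\boldsymbol\Theta_*$ and $\boldsymbol\Sigma_*$. No row of $\boldsymbol\Theta_*$ is zero.

Yanagihara, Wakaki and Fujikoshi [20] studied the family of criteria obtained by adding a penalty to the negative twofold maximum log-likelihood. They found that the AIC can be consistent when $p/n\to c_0<0.797$, while the BIC can fail if $\boldsymbol\Theta_*$ is rank deficient. They also gave sufficient conditions that allow $k_*$ to diverge, with polynomially many candidates, and they recommended selecting variables from all responses jointly.

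Later work sharpened the conditions and improved the penalty. Bai, Fujikoshi and Hu [2] obtained necessary and sufficient conditions for strong consistency of the AIC, BIC and $C_p$, with $k$ proportional to $n$ and $k_*$ fixed. Yanagihara [19] proposed a penalty just above the null mean of the likelihood ratio statistic, and Kono and Kubokawa [11] derived penalties from mixture priors. Kick-one-out methods, which test each variable within the full model, were developed mainly to save computation [1, 2, 15].

In [20, Corollary 3.3], the signal required by the sufficient condition for the AIC grows exponentially with $k_*$. One might blame the size of the penalty and expect a better penalty to remove this growth. We ask whether that is so: **how large a true model can the best member of the family recover?** We use the following framework.

- A high-dimensional all-subsets (HD-AS) asymptotic framework: $n,p,k\to\infty$ with $c=p/n\to c_0\in[0,1)$ and $p/\log n\to\infty$. The set of candidates is $\mathcal J=\{j\subseteq\omega:k_j\le\bar k\}$, where $\bar k/n\to0$.

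The answer is decided by two competing quantities. Suppose that $s$ true variables act on the responses in a common direction, each with signal-to-noise ratio $\beta$. If they are omitted, one eigenvalue of the estimated covariance matrix absorbs their effect, and the cost is only about $n\log(1+s\beta)$. The best $s$ spurious variables, on the other hand, gain about $2s\{p\log(k/s)/(1-c)\}^{1/2}$ by chance. The first quantity is logarithmic in $s$ and the second is nearly linear. Once the second is the larger, the likelihood ranks models of equal size wrongly, and no penalty can help.

We prove that this comparison gives the exact threshold for every well-conditioned design, when $s=o(k)$, $\beta$ is bounded away from zero and the coefficient rank is $o(p)$. We also find the exact threshold when the size is unknown. The unfavorable case of low rank is a familiar one: the simulations in [11, 20] and the main simulation settings in [1] all use a coefficient matrix of rank one. To our knowledge, no limit of this kind was known for the family as a whole.

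Several ingredients have precedents. The determinant that measures the signal appears in [2] for fixed $k_*$. A minimum over subsets of a log-determinant divided by the subset size appears in Jin and Rao [10], as an information-theoretic limit for known noise and fixed $k_*$ and $p$. Our limit belongs to the likelihood, and other methods go past it. The factor $(2\log k)^{1/2}$ and the idea of a minimal penalty are familiar from [3, 6]. An all-or-nothing transition for univariate least squares is shown in [7]. The underlying cause, a diverging number of nuisance parameters, recalls the examples of Neyman and Scott [14].

Section 2 gives notation and assumptions, Section 3 the results, Section 4 a numerical illustration, and Section 5 a discussion. The proofs are in the Appendix.

## 2. Preliminaries

Let $\boldsymbol P_j$ be the projection onto the column space of $\boldsymbol X_j$, with $\boldsymbol P_\emptyset=\boldsymbol O$. Omitting a constant, we write the criteria as
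$$\mathrm{IC}_m(j)=\mathcal L(j)+m(j),\qquad \mathcal L(j)=n\log\det\{n^{-1}\boldsymbol Y'(\boldsymbol I_n-\boldsymbol P_j)\boldsymbol Y\}.$$
The penalty $m$ is an arbitrary function on $\mathcal J$. It may depend on $n$, $p$ and $\boldsymbol X$, and the value $+\infty$ excludes a model. It is nonrandom unless we say otherwise. The selected model and the most likely model of the correct size are
$$\hat j_m=\arg\min_{j\in\mathcal J}\mathrm{IC}_m(j),\qquad \tilde j=\arg\min_{k_j=k_*}\mathcal L(j).$$

Let $\boldsymbol\theta_i'$ be the row of $\boldsymbol\Theta_*$ for $i\in j_*$. Put $\beta_i=\boldsymbol\theta_i'\boldsymbol\Sigma_*^{-1}\boldsymbol\theta_i$ and $\gamma=\operatorname{rank}(\boldsymbol\Theta_*)$. We measure the signal missed by $j$ through its noncentrality matrix:
$$\boldsymbol\Omega_j=\boldsymbol\Sigma_*^{-1/2}\boldsymbol\Theta_*'\boldsymbol X_*'(\boldsymbol I_n-\boldsymbol P_j)\boldsymbol X_*\boldsymbol\Theta_*\boldsymbol\Sigma_*^{-1/2},\qquad \mathcal I(j)=n\log\det(\boldsymbol I_p+\boldsymbol\Omega_j/n).$$

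With $\psi$ the digamma function, let
$$\mu_i(\nu,r)=n\Big\{\psi\Big(\frac{\nu-i+1}2\Big)-\psi\Big(\frac{\nu-r-i+1}2\Big)\Big\},\qquad m_0(t)=\sum_{i=1}^t\mu_i(n,p).$$
When a spurious $i$th variable is added to a model containing $j_*$, the decrease in $\mathcal L$ has mean $\mu_i(n,p)\sim-n\log(1-c)$. Its variance is asymptotic to $\sigma^2$, where
$$\sigma^2=\frac{2p}{1-c},\qquad \tau=\sigma\sqrt{2\log k},\qquad g(a)=\sigma a\sqrt{2\log(ek/a)},\qquad g(0)=0.$$
The function $g$ is increasing and concave on $[0,k]$. It will turn out to be the largest chance gain from $a$ spurious variables.

**Assumption 1.** $k_*\le\bar k$ and $k_*/k\to0$.

**Assumption 2.** The eigenvalues of $\boldsymbol X'\boldsymbol X/n$ lie in $[C_0^{-1},C_0]$ for a constant $C_0\ge1$.

**Assumption 3.** $\gamma/p\to0$.

If $c_0>0$, Assumption 3 follows from $\gamma\le k_*\le\bar k$.

Let $A=j_*\setminus j$. Under Assumption 2, the Schur complement $\boldsymbol X_A'(\boldsymbol I_n-\boldsymbol P_j)\boldsymbol X_A/n$ also has its eigenvalues in $[C_0^{-1},C_0]$. Therefore
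$$n\log\Big(1+C_0^{-1}\sum_{i\in A}\beta_i\Big)\le\mathcal I(j)\le\gamma n\log\Big(1+C_0\sum_{i\in A}\beta_i\Big),\tag{2.1}$$
$$0\le\mathcal I(j_*\setminus A)-\mathcal I(j)\le2\gamma n\log C_0.\tag{2.2}$$

## 3. Main results

All limits are taken under the HD-AS framework. We begin with a given sequence of true models with $k_*\ge1$. Define
$$\rho=\min_{\emptyset\ne A\subseteq j_*}\frac{\mathcal I(j_*\setminus A)}{g(k_A)},\qquad \rho_0=\frac{\mathcal I(\emptyset)}{g(k_*)}\ge\rho.$$
The following theorem is proved in Appendix A.1.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold.*

(i) *If $\limsup\rho<1$, then with probability tending to one some model $j$ of size $k_*$ has $\mathcal L(j)<\mathcal L(j_*)$. Hence $P(\hat j_m=j_*)\to0$ for every penalty that depends on $j$ only through $k_j$, even if it also depends on the data and on the true parameters.*

(ii) *Suppose that $\gamma$ is bounded and that $C^{-1}\le\beta_i\le n^C$ for all $i\in j_*$ and some constant $C$. If $\liminf\rho>1$, then $P(\tilde j=j_*)\to1$.*

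(iii) *If $\limsup\rho_0<1$, then $\#(\tilde j\cap j_*)/k_*\le\rho_0+o_p(1)$. If in addition $\gamma=1$, $\max_i\beta_i/\min_i\beta_i$ is bounded and $k_*\min_i\beta_i\to\infty$, then $\#(\tilde j\cap j_*)/k_*\to0$ in probability.*

Part (i) covers the AIC, the corrected AIC, the BIC and the CAIC, as well as penalties with a multiplier tuned from the data. By (2.1), its condition holds whenever the $\beta_i$ grow at most polynomially and $\gamma n\log n=o(g(k_*))$. So the failure is not confined to rank one.

A penalty that depends on $j$ itself can favor any one model, so arbitrary penalties must be judged over a class. Take sequences $s$, $\beta$ and $\bar\gamma$ such that
$$s\to\infty,\quad s/k\to0,\quad s\le\bar k,\quad \liminf\beta>0,\quad 1\le\bar\gamma=o(p).\tag{3.1}$$
Let $\mathcal P_\le$ be the class of true models with $0\le k_*\le s$, $\gamma\le\bar\gamma$, and $\beta_i\ge\beta$ for all $i\in j_*$. Let $\mathcal P_=$ be its subclass with $k_*=s$. When $c_0>0$ we may take $\bar\gamma=s$, which leaves the rank unrestricted. Put
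$$R_==\frac{n\log(1+s\beta)}{s\sigma\sqrt{2\log(k/s)}},\qquad R_\le=\frac{n\log(1+s\beta)}{s\sigma\sqrt{2\log k}}.$$
The next theorem, proved in Appendix A.5, answers the question in the title.

**Theorem 3.2.** *Suppose that Assumption 2 and (3.1) hold.*

(i) *(Known size.) If $\liminf R_=>1$, then $\inf_{\mathcal P_=}P(\tilde j=j_*)\to1$. If $\limsup R_=<1$, then $\inf_{\mathcal P_=}P(\hat j_m=j_*)\to0$ for every penalty $m$.*

(ii) *(Unknown size.) If $\liminf R_\le>1+\delta$ for a constant $\delta>0$, then the penalty*
$$m(j)=m_0(k_j)+(1+\delta)\tau k_j\tag{3.2}$$
*satisfies $\inf_{\mathcal P_\le}P(\hat j_m=j_*)\to1$. If $\limsup R_\le<1$, then $\inf_{\mathcal P_\le}P(\hat j_m=j_*)\to0$ for every penalty $m$.*

On $\mathcal P_=$, the rule $\tilde j$ is the member of the family that excludes all sizes other than $s$. Neither threshold involves $C_0$, so correlation among the explanatory variables has no first-order effect. The penalty (3.2) does not use $s$ or $\beta$. It has the general form proposed in [19], with an excess over the null mean that is adjusted to the number of variables.

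The two corollaries below are proved in Appendix A.6.

**Corollary 3.1.** *In Theorem 3.2, let $c_0>0$, $k=n^{\kappa+o(1)}$ with $1/2<\kappa\le1$, and $\beta=n^{\xi+o(1)}$ with $\xi\ge0$. Let $s/\sqrt{n\log n}\to x\in(0,\infty]$. A criterion that is uniformly consistent on $\mathcal P_\le$ exists if*
$$x<\Big(\xi+\frac12\Big)\sqrt{\frac{1-c_0}{4c_0\kappa}},$$
*and does not exist if the inequality is reversed. The same holds on $\mathcal P_=$ with $\kappa-1/2$ in place of $\kappa$.*

The selection problem itself remains easy beyond this limit. Suppose that $c_0>0$ and $k/n$ has a limit below $1-c_0$. The kick-one-out rule of [1, Corollary 3.1] is consistent, with $k_*$ allowed to diverge, if its fixed threshold parameter lies below the limits of the quantities $\beta_i\boldsymbol x_i'(\boldsymbol I_n-\boldsymbol P_{\omega\setminus\{i\}})\boldsymbol x_i/p$, where $\boldsymbol x_i$ is the $i$th column of $\boldsymbol X$. Here these quantities are at least $\beta/C_0$. Exhaustive search is therefore statistically weaker than its computational shortcut in this regime.

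**Corollary 3.2.** *Suppose that Assumptions 1 and 2 hold, $\boldsymbol\Sigma_*=\boldsymbol I_p$, and $\boldsymbol\Theta_*=\boldsymbol w\mathbf 1_p'$, where the elements of $\boldsymbol w$ are $\pm1$. Let $k_*=n^{u+o(1)}$ with $1/2<u<1$, and $p=n^{v+o(1)}$ with $0<v\le1$.*

(i) *If $v<2-2u$, the criterion with penalty (3.2) is consistent for every fixed $\delta>0$.*

(ii) *If $v>2-2u$, then $P(\hat j_m=j_*)\to0$ for every penalty that depends on $j$ only through $k_j$, and $\#(\tilde j\cap j_*)/k_*\to0$ in probability.*

Here the responses are independent replicates of a single regression. In case (ii), discarding most of them restores consistency. Even the $t$-statistics of the first response in the full model, thresholded in absolute value at $n^{1/4}$, recover $j_*$: their noncentralities are zero for the spurious variables and at least $(n/C_0)^{1/2}$ in absolute value for the true ones.

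## 4. Numerical study

We ran no new simulations. We instead compare the signal term $\mathcal I(j)$, on which the thresholds rest, with the Monte Carlo results in [20, Table 1].

In that experiment the candidates are nested and $\boldsymbol\Theta_*=(1,1,3,-4,5)'\mathbf 1_p'$. The matrix $\boldsymbol\Sigma_*$ has elements $0.8^{|a-b|}$, and so does the expectation of $3\boldsymbol X'\boldsymbol X/n$. Replacing $\boldsymbol X'\boldsymbol X$ by its expectation gives
$$\mathcal I(\{1\})=n\log\{1+16.40(p+8)/27\}.$$
Lemma A.1 below suggests that $j_*$ beats the model $\{1\}$ when
$$\frac{\mathcal I(\{1\})}{m(j_*)-m(\{1\})-\{m_0(5)-m_0(1)\}}$$
exceeds one.

*Table 1. The ratio above and the selection probability reported in [20].*

| $n$ | $p$ | Criterion | Ratio | Probability (%) |
|---|---|---|---|---|
| 100 | 30 | BIC | 0.79 | 0.0 |
| 200 | 40 | CAIC | 0.83 | 0.0 |
| 200 | 32 | CAIC | 0.97 | 15.8 |
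| 100 | 30 | corrected AIC | 1.00 | 40.1 |
| 200 | 30 | CAIC | 1.02 | 55.8 |
| 200 | 40 | BIC | 1.02 | 59.5 |
| 200 | 32 | BIC | 1.21 | 100.0 |
| 200 | 30 | BIC | 1.26 | 100.0 |

The four middle rows are the only settings in [20, Table 1] with a probability strictly between 0% and 75%. Each has a ratio within about 3% of one. This checks the signal term in small samples, though not the chance gain $g$.

To indicate the scale of Theorem 3.2, take $n=10^4$, $p=5000$ and $k=2000$. The ratio $R_\le$ crosses one near $s=79$ when $\beta=1$, and near $s=268$ when $\beta=10^4$. These are values of an asymptotic formula, not finite-sample guarantees.

## 5. Conclusion and discussion

Under our assumptions, we have determined how many variables the penalized log-likelihood criteria can select, with exact constants for both known and unknown size. Equivalently, the signal that the best penalty needs is exponential in $s\tau/n$ once that quantity is large. The benefit of using all responses jointly, observed in [20] for a small true model, can thus be reversed for a large one.

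The results do not cover ratios tending to one, true models comparable in size with the full model, or nonnormal errors. They also do not concern criteria outside the family, such as $C_p$, which use one covariance estimate for all candidates. It would be useful to know whether a likelihood with a rank constraint on $\boldsymbol\Theta_j$ escapes the limit.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line, $\varepsilon>0$ is small, and $\|\cdot\|$ is the spectral norm. We write "w.h.p." for "with probability tending to one". The lemmas hold along arbitrary sequences of parameters that satisfy their assumptions, and hence uniformly over such parameters.

### A.1. The proof of Theorem 3.1

Multiplying $\boldsymbol Y$ on the right by a nonsingular matrix changes every $\mathcal L(j)$ by the same amount. We may therefore suppose that $\boldsymbol\Sigma_*=\boldsymbol I_p$ and $\boldsymbol Y=(\boldsymbol Y_1,\boldsymbol E)$, where $\boldsymbol Y_1$ has $\gamma$ columns and $\boldsymbol E$ is an $n\times q$ standard normal matrix with $q=p-\gamma$. Up to a constant, $\mathcal L(j)=N(j)+S(j)$, where
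$$N(j)=n\log\det\{\boldsymbol E'(\boldsymbol I-\boldsymbol P_j)\boldsymbol E\},\qquad S(j)=n\log\det\{\boldsymbol Y_1'(\boldsymbol I-\boldsymbol P_{j,E})\boldsymbol Y_1\}.$$
Here $\boldsymbol P_{j,E}$ projects onto the column space of $(\boldsymbol X_j,\boldsymbol E)$. Put
$$N^\circ(j)=N(j)+\sum_{i\le k_j}\mu_i(n,q),\qquad S^\circ(j)=S(j)+\sum_{i\le k_j}\mu_i(n-q,\gamma).$$
Since $\mu_i(n,q)+\mu_i(n-q,\gamma)=\mu_i(n,p)$, we have
$$\Delta(j):=\mathcal L(j)-\mathcal L(j_*)+m_0(k_j)-m_0(k_*)=N^\circ(j)-N^\circ(j_*)+S^\circ(j)-S^\circ(j_*).$$

For a model $j$, write $a=\#(j_*\setminus j)$, $b=\#(j\setminus j_*)$ and $d=a+b$. Given $s\ge k_*$ with $s/k\to0$, define
$$H_d=d\log(ek/d),\qquad H_a'=a\log(es/a),\qquad h(a)=\sigma\sqrt{2aH_a'},$$
with value zero at zero. Then $g(d)=\sigma\sqrt{2dH_d}$ and $\binom kd\le e^{H_d}$. Uniformly in $1\le d\le\min(k,2\bar k)$, we have $H_d=o(n)$ and $H_d=o(g(d))$, the latter because $\log k=o(p)$. Uniformly in $t=a/s\in[0,1]$,
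$$t\le\frac{g(a)}{g(s)}\le\sqrt t,\qquad \frac{g(a)}{g(s)}=t+o(1),\qquad h(a)\le g(a),\qquad h(a)=o(g(s)).\tag{A.1}$$

We use two lemmas, whose proofs follow this subsection.

**Lemma A.1.** *Under Assumptions 1 and 3, w.h.p. the following hold for all $j\in\mathcal J$ simultaneously:*
$$|\Delta(j)-\mathcal I(j)-\{N^\circ(j)-N^\circ(j_*)\}|\le\varepsilon\mathcal I(j)+\varepsilon g(d),\tag{A.2}$$
$$N^\circ(j)-N^\circ(j_*)\ge-h(a)-\sigma\sqrt{2b(H_a'+H_b)}-\varepsilon g(d).\tag{A.3}$$
*Moreover, $N^\circ(j)-N^\circ(j_*)=O_p(\sigma\sqrt a)$ for any nonrandom $j\subseteq j_*$.*

**Lemma A.2.** *Suppose that Assumption 2 holds, $q\le p$ and $q/p\to1$. Let $j_0$ and $D$ be disjoint nonrandom subsets of $\omega$ with $k_D\ge k/2$. Let $a\ge1$, $a/k\to0$ and $k_{j_0}+a\le\bar k$. Then w.h.p. there is a set $B\subseteq D$ of size $a$ with*
$$N^\circ(j_0)-N^\circ(j_0\cup B)\ge(1-\varepsilon)g(a).$$

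If $k_j=k_*$, then $a=b$ and $\Delta(j)=\mathcal L(j)-\mathcal L(j_*)$. After rescaling $\varepsilon$, Lemma A.1 shows that w.h.p. all such $j$ satisfy
$$\Delta(j)\ge(1-\varepsilon)\mathcal I(j)-(1+\varepsilon)g(a)-2h(a).\tag{A.4}$$
In the rest of this subsection we take $s=k_*$.

(i) Let $A\subseteq j_*$ be nonrandom of size $a\ge1$. Apply Lemma A.2 with $j_0=j_*\setminus A$ and $D=\omega\setminus j_*$, and put $j=j_0\cup B$. Then $k_j=k_*$ and $\mathcal I(j)\le\mathcal I(j_0)$. Also,
$$N^\circ(j)-N^\circ(j_*)\le O_p(\sigma\sqrt a)-(1-\varepsilon)g(a).$$
Since $\sigma\sqrt a=o(g(a))$ and $g(2a)\le2g(a)$, (A.2) gives w.h.p.
$$\Delta(j)\le(1+\varepsilon)\mathcal I(j_*\setminus A)-(1-4\varepsilon)g(a).\tag{A.5}$$
Take the set $A$ that attains $\rho$. The right side is then negative for small $\varepsilon$.

(ii) We show that the right side of (A.4) is positive for all $a\ge1$. By (2.1), $\mathcal I(j)\ge n\log(1+a/C)$, and for large $n$ we have $g(s)\le\mathcal I(\emptyset)\le Cn\log n$.

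If $a\le n^{1/4}$, then $g(a)=o(n)$ and the claim follows. Otherwise $\mathcal I(j)\ge(n\log n)/5$. Choose a constant $t_0$ so small that, by (A.1), $4g(a)<(n\log n)/10$ whenever $a\le t_0s$. This settles those values of $a$. For $a>t_0s$ we have $h(a)=o(g(a))$, and (2.2) gives $\mathcal I(j)\ge(1-o(1))\rho g(a)$. The claim again follows for small $\varepsilon$.

(iii) Let $a=\#(j_*\setminus\tilde j)$. Inequality (A.5) with $A=j_*$ gives
$$\Delta(\tilde j)\le\mathcal I(\emptyset)-g(s)+o_p(g(s)).$$
By (A.4), (A.1) and $\mathcal I(\tilde j)\le\mathcal I(\emptyset)\le g(s)$, we also have
$$\Delta(\tilde j)\ge\mathcal I(\tilde j)-(a/s)g(s)-o_p(g(s)).$$
Hence
$$1-\frac as\le\frac{\mathcal I(\emptyset)-\mathcal I(\tilde j)}{g(s)}+o_p(1)\le\rho_0+o_p(1).\tag{A.6}$$
In particular, $a/s$ is bounded away from zero w.h.p. Under the additional conditions, (2.1) then gives $\mathcal I(\emptyset)-\mathcal I(\tilde j)\le Cn$, while $g(s)/n\ge\mathcal I(\emptyset)/n\to\infty$. The first inequality in (A.6) completes the proof. ∎

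### A.2. The proof of Lemma A.1

Consider a normal linear model with $\nu$ observations and $r$ responses, in which $a$ spurious variables are added to a correct model of size $t$. By the product representation of Wilks' lambda [13, Section 10.5], $n$ times the decrease in the log-determinant of the residual matrix is distributed as
$$T=-n\sum_{i=t+1}^{t+a}\log B_i,\qquad B_i\sim\mathrm{Beta}\Big(\frac{\nu-r-i+1}2,\frac r2\Big)\ \text{independently}.$$
Thus $E[T]=\sum_{i=t+1}^{t+a}\mu_i(\nu,r)$. The following bound is proved in the next subsection.

**Lemma A.3.** *Let $t+a\le2\bar k$ and $\gamma=o(p)$. Put $V=\sigma^2$ if $(\nu,r)=(n,q)$, and $V=2\gamma/(1-c)^2$ if $(\nu,r)=(n-q,\gamma)$. There is a constant $C_\varepsilon$ such that, for large $n$ and all $x>0$,*
$$P\big(|T-E[T]|>(1+\varepsilon)\sqrt{2aVx}+C_\varepsilon x\big)\le2e^{-x}.$$

This gives the last assertion of Lemma A.1 at once.

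We also use two facts about normal matrices. First, the singular values of a $\nu\times t$ standard normal matrix with $\nu\ge t$ lie within $\sqrt t+y$ of $\sqrt\nu$ with probability at least $1-2e^{-y^2/2}$ [5, Theorem II.13].

Second, let $\boldsymbol P_E$ be the projection onto the columns of a $\nu\times q$ standard normal matrix, and let $\boldsymbol Q$ be a fixed $\nu\times t$ matrix with orthonormal columns. By rotation invariance,
$$\boldsymbol Q'\boldsymbol P_E\boldsymbol Q\overset d=(\boldsymbol Z'\boldsymbol Z)^{-1/2}\boldsymbol Z_1'\boldsymbol Z_1(\boldsymbol Z'\boldsymbol Z)^{-1/2},\tag{A.7}$$
where $\boldsymbol Z$ is $\nu\times t$ standard normal and $\boldsymbol Z_1$ consists of its first $q$ rows. If $n-\nu=o(n)$ and $t=o(n)$, the first fact yields
$$P(\|\boldsymbol Q'\boldsymbol P_E\boldsymbol Q-c\boldsymbol I\|>\varepsilon)\le e^{-n/C_\varepsilon}.\tag{A.8}$$

**Proof of (A.3).** With $j_-=j\cap j_*$, write
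$$N^\circ(j)-N^\circ(j_*)=\{N^\circ(j_-)-N^\circ(j_*)\}-\{N^\circ(j_-)-N^\circ(j)\}.$$
The two terms are centered Wilks statistics for $a$ and $b$ added variables. For given $(a,b)$ there are at most $e^{H_a'}$ choices of $j_-$ and at most $e^{H_a'+H_b}$ choices of $j$.

Apply Lemma A.3 with $x=H_a'+\varepsilon^2H_d$ to the first term, and with $x=H_a'+H_b+\varepsilon^2H_d$ to the second. The total failure probability is at most $\sum_{d=1}^k4(d+1)e^{-\varepsilon^2H_d}$. This tends to zero by dominated convergence, since $H_d\ge d$ and $H_d\to\infty$ for each $d$. Finally, $H_a',H_b\le H_d$ and $H_d=o(g(d))$, so we obtain (A.3) with a multiple of $\varepsilon$ in place of $\varepsilon$.

**Proof of (A.2).** We must compare $S^\circ(j)-S^\circ(j_*)$ with $\mathcal I(j)$, and we may suppose $\gamma\ge1$. For each $j$, we discard events of total probability at most $Ce^{-2H_d}+Cne^{-n/C_\varepsilon}$. The union over $j$ is negligible, because at most $e^{H_d}$ models have a given $d$ and $\#\mathcal J=e^{o(n)}$.

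Let $j_+=j\cup j_*$. Given $\boldsymbol E$, the function $S$ comes from a normal linear model with $n-q$ observations and $\gamma$ responses. Lemma A.3 with $x=2H_d$ and $\gamma=o(p)$ shows that $S^\circ(j_*)-S^\circ(j_+)=o(g(d))$. It remains to treat $S(j)-S(j_+)$ when $a\ge1$.

Let $\boldsymbol M=E[\boldsymbol Y_1]$. The conditional noncentrality matrix is $\boldsymbol M'(\boldsymbol I-\boldsymbol P_{j,E})\boldsymbol M$, and
$$\boldsymbol y'\boldsymbol M'(\boldsymbol I-\boldsymbol P_{j,E})\boldsymbol M\boldsymbol y=\min_{\boldsymbol z}\|(\boldsymbol I-\boldsymbol P_E)(\boldsymbol M\boldsymbol y-\boldsymbol X_j\boldsymbol z)\|^2.$$
Apply (A.8) to the column space of $\boldsymbol X_{j_+}$. It follows that the ordered eigenvalues $\tilde\lambda_i$ of this matrix and $\lambda_i$ of $\boldsymbol\Omega_j$ satisfy $\tilde\lambda_i=(1+O(\varepsilon))(1-c)\lambda_i$. At most $a$ of them are nonzero.

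In canonical form,
$$S(j)-S(j_+)=n\log\frac{\det(\boldsymbol Z'\boldsymbol Z)}{\det(\boldsymbol Z_2'\boldsymbol Z_2)}.$$
Here $\boldsymbol Z$ is $\nu\times\gamma$ with $\nu=n-q-k_j$, and $\boldsymbol Z_2$ consists of its last $\nu-a$ rows. The elements of $\boldsymbol Z$ are independent normal with variance one. The $(i,i)$ element has mean $\tilde\lambda_i^{1/2}$, and all others have mean zero.

We use the step-down factorization [17]. Let $R_i$ and $U_i$ be the residual sums of squares of the $i$th column on the preceding columns, in $\boldsymbol Z$ and in $\boldsymbol Z_2$ respectively. The ratio of determinants is $\prod_iR_i/U_i$. Let $R_i^0$ be $R_i$ computed after removing the mean of the $i$th column only. Given the preceding columns, $U_i$ and $R_i^0-U_i$ are independent $\chi^2_{\nu-a-i+1}$ and $\chi^2_a$ variables. Hence $T_0=n\sum_i\log(R_i^0/U_i)$ has the central distribution, and Lemma A.3 gives $T_0-E[T_0]=o(g(d))$.

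Next,
$$R_i=R_i^0+2z_i\sqrt{\delta_i}+\delta_i,\qquad \delta_i=\tilde\lambda_i(1-\ell_i),$$
where $\ell_i$ is the leverage of the $i$th row in the first $i-1$ columns. The variable $z_i$ is standard normal given those columns. Outside the discarded events, the following hold.

- $R_i^0=(1+O(\varepsilon))(1-c)n$ for all $i$, by chi-square tail bounds.
- $\ell_i\le\varepsilon$. The first $i-1$ elements of row $i$ have mean zero, and $\gamma=o(n)$, so their sum of squares is at most $\varepsilon\nu/2$. The smallest eigenvalue of $\boldsymbol Z_2'\boldsymbol Z_2$ is at least $\nu/2$.
- $\sum_{i:\lambda_i>0}z_i^2\le CH_d=o(n)$, since the sum has at most $a\le H_d$ terms.

Using $|2z_i\sqrt{\delta_i}|\le\varepsilon\delta_i+z_i^2/\varepsilon$, we get for $\lambda_i>0$
$$\frac{R_i}{R_i^0}=1+(1+O(\varepsilon))\frac{\lambda_i}n+O\Big(\frac{z_i^2}{\varepsilon n}\Big).$$
For $y\ge0$ and $\theta>0$, the number $\log(1+\theta y)$ lies between $\log(1+y)$ and $\theta\log(1+y)$. Consequently,
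$$S(j)-S(j_+)-T_0=n\sum_i\log\frac{R_i}{R_i^0}=(1+O(\varepsilon))\mathcal I(j)+O(H_d/\varepsilon).$$
Since $H_d=o(g(d))$, rescaling $\varepsilon$ proves (A.2). ∎

### A.3. The proof of Lemma A.3

If $B\sim\mathrm{Beta}(\alpha,r/2)$, the cumulant generating function $K$ of $-\log B$ satisfies
$$K''(z)=\psi'(\alpha-z)-\psi'(\alpha+r/2-z).$$
In both cases, $\alpha\sim(n-p)/2$ uniformly in $i$, and $n^2(r/2)/\{\alpha(\alpha+r/2)\}\sim V$. Since $-\psi''(y)=y^{-2}\{1+O(1/y)\}$, there is a constant $u_0>0$ such that $n^2K''(z)\le(1+\varepsilon)^2V$ for $|z|\le u_0n$ and large $n$. Thus
$$\log E[e^{u(T-E[T])}]\le(1+\varepsilon)^2aVu^2/2\qquad(|u|\le u_0).$$
Chernoff's bound with $|u|=\min\{u_0,\sqrt{2x/(aV)}/(1+\varepsilon)\}$ gives the result with $C_\varepsilon=1/u_0$. ∎

### A.4. The proof of Lemma A.2

The plan is to approximate the gain of every subset by a sum of independent scores, and then to take the largest scores. We use three published results.

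(a) For $\eta>0$ and $L<\infty$ there is $\eta_1>0$ with the following property. Every sufficiently large square matrix with zero diagonal and norm at most $L$ has a principal submatrix of proportion at least $\eta_1$ and norm at most $\eta$ [4, Theorem 1.6]. For symmetric matrices this also follows from the paving theorem [12].

(b) If $f$ is a smooth function of a standard normal vector and $r\ge2$, then $\|f-E[f]\|_{L^r}\le C\sqrt r\,\||\nabla f|\|_{L^r}$ [16, Theorem 2.2]. The proof by rotation also applies when $f$ is singular on an algebraic set of codimension at least two, since the rotation path almost surely avoids that set.

(c) For a $\nu\times t$ standard normal matrix $\boldsymbol Z$ with $\nu-t\ge4$, and $y\ge1$, we have
$$P\{\|(\boldsymbol Z'\boldsymbol Z)^{-1}\|^{1/2}\ge ye\sqrt\nu/(\nu-t+1)\}\le y^{-(\nu-t)}$$
[9, Proposition 10.4]. In particular, $\|(\boldsymbol Z'\boldsymbol Z)^{-1}\|$ has $L^r$ norm $O(1/n)$ when $\nu\asymp\nu-t\asymp n$ and $r=o(n)$.

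**Step 1: reduction.** Project onto the orthogonal complement of the columns of $\boldsymbol X_{j_0}$, which has dimension $\nu=n-k_{j_0}$. Then $\boldsymbol E$ becomes a $\nu\times q$ standard normal matrix. Put $\bar c=q/\nu$.

Normalize the projected columns indexed by $D$ to unit length. Their Gram matrix has norm at most $C_0^2$. Fix a small $\eta>0$. By (a), there is a set $D_0\subseteq D$ of size $k_0=\lfloor\eta_2k\rfloor\le\eta^2\nu$, with $\eta_2>0$ constant, whose columns $\boldsymbol X_0$ satisfy $\|\boldsymbol X_0'\boldsymbol X_0-\boldsymbol I\|\le\eta$.

For $B\subseteq D_0$ of size $a$, let $\boldsymbol Q_B$ be an orthonormal basis for the corresponding columns. Then
$$F_B:=N(j_0)-N(j_0\cup B)=-n\log\det(\boldsymbol I-\boldsymbol Q_B'\boldsymbol P_E\boldsymbol Q_B),$$
and the quantity in the lemma is $F_B-E[F_B]$.

**Step 2: independent scores.** Let $\bar{\boldsymbol Z}$ have $k_0$ independent columns, uniform on the unit sphere of $\mathbb R^\nu$ and independent of $\boldsymbol E$. Put
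$$\boldsymbol T=(\bar{\boldsymbol Z}'\bar{\boldsymbol Z})^{1/2},\qquad \boldsymbol U=\boldsymbol X_0(\boldsymbol X_0'\boldsymbol X_0)^{-1/2}\boldsymbol T.$$
The columns $\boldsymbol u_i$ of $\boldsymbol U$ have unit length.

The matrix $\bar{\boldsymbol Z}\boldsymbol T^{-1}$ is a uniformly distributed orthonormal frame, independent of $\boldsymbol T$. Hence $\boldsymbol U'\boldsymbol P_E\boldsymbol U$ has the distribution of $\bar{\boldsymbol Z}'\boldsymbol P\bar{\boldsymbol Z}$ for a fixed projection $\boldsymbol P$ of rank $q$. It follows that the variables $\boldsymbol u_i'\boldsymbol P_E\boldsymbol u_i$ are independent $\mathrm{Beta}(q/2,(\nu-q)/2)$. Define
$$\zeta_i=\frac{n(\boldsymbol u_i'\boldsymbol P_E\boldsymbol u_i-\bar c)}{1-\bar c},\qquad G_B=\sum_{i\in B}\zeta_i.$$

We may obtain $\bar{\boldsymbol Z}$ by normalizing the columns of a standard normal matrix. The singular value bound in Appendix A.2 then gives w.h.p. $\|\boldsymbol T-\boldsymbol I\|\le C\eta$, and so $\|\boldsymbol U-\boldsymbol X_0\|\le C\eta$. Here and below, $C$ does not depend on $\eta$.

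**Step 3: uniform approximation.** Condition on a value of $\boldsymbol T$ that satisfies this bound. Then $E[G_B]=0$ and $\|\boldsymbol Q_B\boldsymbol Q_B'-\boldsymbol U_B\boldsymbol U_B'\|\le C\eta$.

Regard $f=F_B-G_B$ as a function of $\boldsymbol E$. It is smooth except where $(\boldsymbol Q_B,\boldsymbol E)$ is rank deficient. Its differential is $\operatorname{tr}(\boldsymbol R\,d\boldsymbol P_E)$, where
$$\boldsymbol R=n\big\{\boldsymbol Q_B(\boldsymbol I-\boldsymbol Q_B'\boldsymbol P_E\boldsymbol Q_B)^{-1}\boldsymbol Q_B'-(1-\bar c)^{-1}\boldsymbol U_B\boldsymbol U_B'\big\}.$$
Therefore $\nabla f=2(\boldsymbol I-\boldsymbol P_E)\boldsymbol R\boldsymbol E(\boldsymbol E'\boldsymbol E)^{-1}$. Let $\boldsymbol\Pi$ project onto the columns of $(\boldsymbol Q_B,\boldsymbol U_B)$, so that its rank is at most $2a$. In the Frobenius norm,
$$\|\nabla f\|_F\le2n(W+C\eta)\,\|\boldsymbol\Pi\boldsymbol E\|_F\,\|(\boldsymbol E'\boldsymbol E)^{-1}\|,$$
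where $W=\|(\boldsymbol I-\boldsymbol Q_B'\boldsymbol P_E\boldsymbol Q_B)^{-1}-(1-\bar c)^{-1}\boldsymbol I\|$.

Take $r=2H_a$, which is both $o(n)$ and $o(ap)$. We bound the three random factors in $L^{3r}$.

- By (c), the norm of $\|(\boldsymbol E'\boldsymbol E)^{-1}\|$ is at most $C/n$.
- By normal concentration, the norm of $\|\boldsymbol\Pi\boldsymbol E\|_F$ is at most $\sqrt{2aq}+C\sqrt r\le C\sqrt{ap}$.
- The norm of $W$ is at most $2\eta$ for large $n$. Indeed, (A.7) shows that $W$ is stochastically bounded by $C+\|\boldsymbol Z\|^2\|(\boldsymbol Z_2'\boldsymbol Z_2)^{-1}\|$, where $\boldsymbol Z_2$ consists of the last $\nu-q$ rows of $\boldsymbol Z$. So $\|W\|_{L^{6r}}\le C$ by (c). Also $P(W>\eta)\le e^{-n/C_\eta}$ by (A.8). Hence $\|W\|_{L^{3r}}\le\eta+Ce^{-n/(6rC_\eta)}$.

Hölder's inequality and (b) now give
$$\|f-E[f]\|_{L^r}\le C\eta\sqrt{rap}\le C\eta g(a).$$
By Markov's inequality, $|f-E[f]|$ exceeds $e$ times this bound with probability at most $e^{-2H_a}$. There are at most $e^{H_a}$ sets $B$, and $H_a\to\infty$. So w.h.p.
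$$\max_B|F_B-E[F_B]-G_B|\le C\eta g(a).\tag{A.9}$$

**Step 4: the largest scores.** We now remove the conditioning. The $\zeta_i$ are independent, with mean zero and variance asymptotic to $\sigma^2$. Put $y=(1-\eta)\sqrt{2\log(ek/a)}$. Then $y\to\infty$ and $y^2=o(q)$.

By Stirling's formula, the density of $\zeta_i/\sigma$ at zero tends to $(2\pi)^{-1/2}$. The interval $[y,y+1]$ corresponds to values $\bar c(1+o(1))$ of the beta variable. A second-order expansion of the logarithm of the beta density therefore shows that the density of $\zeta_i/\sigma$ is $\exp\{-(1+o(1))y^2/2\}$ on that interval.

The number of $i\in D_0$ with $\zeta_i\ge\sigma y$ is thus binomial with mean at least
$$k_0\Big(\frac a{ek}\Big)^{(1-\eta)^2+o(1)}.$$
This mean divided by $a$ tends to infinity, because $k/a\to\infty$. So w.h.p. there are at least $a$ such indices. Any $a$ of them form a set $B$ with $G_B\ge(1-\eta)g(a)$. Together with (A.9), this proves the lemma for small $\eta$. ∎

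### A.5. The proof of Theorem 3.2

Note that $g(s)\sim s\sigma\sqrt{2\log(k/s)}$, that $g(s)\le s\tau$ for large $n$, and that $s\beta\to\infty$.

**Consistency.** Let $j$ miss $a=ts\ge1$ true variables. We have
$$\log(1+s\beta)\le\log(1+a\beta/C_0)+\log(C_0/t),$$
and the first term on the right is bounded away from zero. So (2.1) gives
$$\mathcal I(j)\ge\frac{n\log(1+s\beta)}{C\log(e/t)},\qquad\text{and}\qquad \mathcal I(j)\ge(1-o(1))n\log(1+s\beta)\ \text{ if }t\ge t_0,\tag{A.10}$$
for any constant $t_0>0$.

For (i), use (A.4). By (A.1), the subtracted terms total at most $4\sqrt t\,g(s)$, and also at most $(1+\varepsilon+o(1))g(s)$. Since $\sqrt t\log(e/t)\to0$ as $t\to0$, the first bound in (A.10) gives $\Delta(j)>0$ for $t<t_0$, if $t_0$ is small. The second gives $\Delta(j)>0$ for $t\ge t_0$, if $\varepsilon$ is small.

For (ii), we have $H_b\le b\log(ek)$, and hence
$$\sigma\sqrt{2b(H_a'+H_b)}\le b\sigma\sqrt{2\log(ek)}+\frac{\sigma H_a'}{\sqrt{2\log(ek)}}\le bg(1)+h(a).$$
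Also $g(d)\le dg(1)$ and $g(1)\sim\tau$. After rescaling $\varepsilon$, Lemma A.1 shows that w.h.p., for all $j\in\mathcal J$,
$$\mathrm{IC}_m(j)-\mathrm{IC}_m(j_*)\ge(1-\varepsilon)\mathcal I(j)-\{2h(a)+(1+\delta+\varepsilon)a\tau\}+(\delta-\varepsilon)b\tau.$$
If $a=0$ and $b\ge1$, this is positive for $\varepsilon<\delta$. If $a\ge1$, the term in braces is at most $(4+\delta)\sqrt t\,s\tau$, and also at most $(1+\delta+\varepsilon+o(1))s\tau$. We conclude from (A.10) as in (i).

**Inconsistency.** We may suppose that the penalty is finite on all supports in the class, since otherwise the infimum is zero. To any support $j_*$ we attach the parameters $\boldsymbol\Sigma_*=\boldsymbol I_p$ and $\boldsymbol\theta_i=(\sqrt\beta,0,\dots,0)'$. If $k_*=s$, then (2.1) gives $\mathcal I(\emptyset)\sim n\log(1+s\beta)$.

For (i), let $j_*$ have the largest penalty among the models of size $s$. Then $\limsup\rho_0<1$. By Theorem 3.1(i), w.h.p. some model of size $s$ has a smaller value of $\mathcal L$, and its penalty is no larger.

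For (ii), suppose that the infimum is bounded away from zero along a subsequence, and work along that subsequence. We claim that for large $n$ every $j$ with $k_j<s$ has an index $i\notin j$ such that
$$m(j\cup\{i\})-m(j)\ge\mu_{k_j+1}(n,p)+(1-\varepsilon)\tau.\tag{A.11}$$
If not, take a sequence of counterexamples $j$ as the true models. For models containing $j$, the differences of $\mathcal L$ are those of $N$ with $q=p$. Apply Lemma A.2 with $a=1$, $j_0=j$ and $D=\omega\setminus j$. Since $g(1)\ge\tau$, w.h.p. some $j\cup\{i\}$ has a smaller criterion than $j$. This contradicts our supposition, and the claim follows.

Starting from $\emptyset$ and applying (A.11) $s$ times, we obtain a support $j_*$ of size $s$ with
$$m(j_*)-m(\emptyset)\ge m_0(s)+(1-\varepsilon)s\tau.$$
For this true model, Lemma A.1 gives w.h.p.
$$\mathrm{IC}_m(\emptyset)-\mathrm{IC}_m(j_*)\le\Delta(\emptyset)-(1-\varepsilon)s\tau\le(1+\varepsilon)\mathcal I(\emptyset)-(1-3\varepsilon)s\tau.$$
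The right side is negative for small $\varepsilon$, because $\limsup R_\le<1$. This is again a contradiction. ∎

### A.6. The proofs of Corollaries 3.1 and 3.2

In Corollary 3.1 with $x<\infty$, we have
$$\log(1+s\beta)\sim(\xi+\tfrac12)\log n,\qquad \log(k/s)\sim(\kappa-\tfrac12)\log n,\qquad \sigma^2\sim\frac{2c_0n}{1-c_0}.$$
Substitute these into $R_\le$ and $R_=$, and apply Theorem 3.2. If $x=\infty$, both ratios tend to zero, since $g$ is increasing and $\log(1+s\beta)=O(\log n)$.

In Corollary 3.2, $\gamma=1$ and $\beta_i=p$. With $s=k_*$ and $\beta=p$, both $R_\le$ and $\rho_0$ equal $n^{1-u-v/2+o(1)}$. Part (i) follows from Theorem 3.2(ii), and part (ii) from Theorem 3.1(i) and (iii). ∎
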